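# Random coordinate descent trains deep quantum circuits at nearly optimal measurement cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training a parameterized quantum circuit is the number of derivative evaluations, or measurement shots, that the optimizer consumes. Existing bounds on this cost for random coordinate descent (RCD) assume a good starting point and a local Polyak–Łojasiewicz condition with an unknown constant. We remove both assumptions for deep circuits and determine the cost.

Consider the hardware-efficient ansatz on $n$ qubits with $d\ge 2^n\,\mathrm{poly}(n,\log(1/\epsilon))$ randomly initialized angles. For every Hamiltonian with an inverse-polynomial gap, RCD reaches the ground energy within $\epsilon$ after $\tilde O(2^n)$ exact partial derivatives, or after $\tilde O(4^n/\epsilon)$ shots, taking one shot per iteration. Both counts depend on $d$ only through logarithms, whereas one step of gradient descent already costs $d$. Up to logarithms, no algorithm that accesses the Hamiltonian through such evaluations can improve either count. We also prove convergence without a gap. For state preparation, RCD with exact line search attains the best worst-case fidelity possible for its number of evaluations, up to an absolute constant.

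## 1 Introduction

A variational quantum algorithm alternates between a device, which runs a parameterized quantum circuit (PQC), and a classical optimizer, which adjusts the parameters. On $n\ge2$ qubits, with $D=2^n$, we consider circuits
$$U(\theta)=e^{-i\theta_dP_d}W_d\cdots e^{-i\theta_1P_1}W_1 .$$
The $P_j$ are non-identity Pauli strings and the $W_j$ are fixed unitaries. The variational quantum eigensolver minimizes
$$f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad \psi(\theta)=U(\theta)|0^n\rangle .$$
We normalize $0\le H\le I$. The lowest eigenvalue is $E_0$, and $\gamma$ is its distance to the next distinct eigenvalue. The ground space may be degenerate.

Ding, Ko, Yao, Lin and Li [1] proposed random coordinate descent (RCD) for this task. They bounded its cost when it starts in a sublevel set on which a Polyak–Łojasiewicz (PL) inequality holds. They left open whether circuits satisfy such an inequality, what happens from a random start on a barren plateau, and whether other methods can be cheaper. We answer these questions for deep circuits.

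### 1.1 Problem setup

**Problem 1.** Find $\theta$ with $f(\theta)\le E_0+\epsilon$ using as few evaluations as possible. The Hamiltonian is accessed only through evaluations. Each one estimates $f$, or a single $\partial_jf$, at a point chosen by the algorithm.

Evaluations may be exact, may carry additive $N(0,\sigma^2)$ noise, or may come from measurements. A *shot* at $\theta$ returns $o=\pm1$ with $\mathbb P(o=1)=f(\theta)$. If $2H-I$ is a convex combination of signed Pauli strings, this is the result of measuring one randomly chosen term.

The parameter-shift rule reads $\partial_jf(\theta)=f(\theta+\frac\pi4e_j)-f(\theta-\frac\pi4e_j)$. Let $\varsigma$ be a uniform sign and let $o$ be a shot at $\theta+\varsigma\frac\pi4e_j$. Then $\varsigma o$ is a $\pm1$ variable with mean $\partial_jf(\theta)$. An average of $\sigma^{-2}$ such variables has variance at most $\sigma^2$.

### 1.2 Optimization methods

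Gradient descent (GD) estimates all $d$ partial derivatives in each iteration. RCD draws $j_k$ uniformly from $\{1,\dots,d\}$, obtains an estimate $g_k$ of $\partial_{j_k}f(\theta_k)$, and sets
$$\theta_{k+1}=\theta_k+s_ke_{j_k},\qquad s_k=-a\,g_k .\tag{1}$$
The learning rate $a$ is constant, and $\theta_0$ is uniform on $[0,2\pi)^d$.

We also consider *exact line search*, in which $s_k$ minimizes $f$ along the chosen coordinate. This is the Rotosolve update [9, 10], and it needs three exact function values.

### 1.3 Contribution

- We prove that RCD converges to the ground energy of every Hamiltonian from a random start (Theorem 1). Its cost grows only polylogarithmically with the depth, and one shot per iteration suffices.
- We prove matching lower bounds for all algorithms (Theorem 2). With exact derivatives, RCD therefore beats GD by a factor $\tilde\Omega(d/D)$. See Table 1.
- We prove a local PL inequality with constant of order $d\gamma/D$ near a random initial point (Lemma 5). The version assumed in [1], on a whole sublevel set, can fail at every depth (Section 1.5).
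- We show that a gradient lower bound survives *arbitrarily large* changes to many of the angles. This makes exact line search optimal for state preparation up to an absolute constant (Theorem 3).

| Algorithm | Exact evaluations | Shots |
|---|---|---|
| GD | at least $d$ | $\Omega(d+D^2/\epsilon)$ |
| RCD | $\tilde O(D)$ | $\tilde O(D^2/\epsilon)$ |
| Any algorithm | $\Omega(D)$ | $\Omega(D^2/\epsilon)$ |

*Table 1. Worst-case total cost for a deep hardware-efficient ansatz and Hamiltonians with gap at least $1/\mathrm{poly}(n)$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$, and hence of $n$.*

### 1.4 Related works

**Measurement cost of training.** Sweke et al. [6] analyze few-shot gradient methods under a global PL condition, and [1] uses a local one. Harrow and Napp [7] prove upper and lower bounds near the optimum of a particular family. Qin [8] bounds the cost for SPSA to reach a stationary point. A cost quadratic in the dimension is known for bandit phase retrieval and eigenvector problems [11, 12], where the learner controls the vector directly.

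**Global convergence.** The closest work is by You, Chakrabarti and Wu [2]. They show that gradient flow follows the Riemannian flow on the sphere when trainable gates alternate with Haar-random unitaries. For a normalized generator their parameter threshold is at least of order $D^7$, and a recent report [3] lowers it for the same ansatz. The gradient noise tolerated in [2] is exponentially small in $n$. Wiedmann et al. [4] obtain convergence under a local surjectivity hypothesis, and Malvetti et al. [5] treat randomized descent directly on a manifold.

Our subject is the total number of evaluations. To make it optimal, we must handle steps that use a single derivative, with noise exceeding its typical size by a factor $\sqrt D$.

**Techniques.** The comparison with a flow on the sphere comes from [2]. Our stopping argument follows [1], and proving a PL inequality around the initialization follows [13]. Lemma 4 is a version of Liu's restricted isometry theorem [14] for dependent observables. Its proof combines multiscale counting [15], online learning of quantum states [16] and tangent sequences [17]. Coupling two runs to rule out saddles is an idea of Jin et al. [18]. Theorem 2 uses standard lower-bound arguments, and Theorem 3 uses the small-ball method [19].

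### 1.5 An illustration: the hardware-efficient ansatz

Each layer of this ansatz applies a $\mathsf Y$ rotation and then a $\mathsf Z$ rotation to every qubit, followed by controlled-$\mathsf Z$ gates between all neighbors on a line. Every rotation has its own angle.

Take at least two layers and $H=I-|0^n\rangle\langle0^n|$. On the first qubit, set both angles of layer one to $t$ and the $\mathsf Y$ angle of layer two to $-t$. Set all other angles to zero. Then
$$H\psi=2i\sin^2t\cos t\,|10\cdots0\rangle,\qquad f=4\sin^4t\cos^2t .$$
At $t=0$, each $\partial_j\psi$ is a real vector or a multiple of $|0^n\rangle$. Hence $\partial_jf=2\,\mathrm{Re}\langle H\psi|\partial_j\psi\rangle=O(t^3)$, and $\|\nabla f\|^2/f\to0$ as $t\to0$.

So no sublevel set $\{f<\delta_f\}$ satisfies a PL inequality, however deep the circuit is. We will instead prove the inequality on the region that RCD visits.

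## 2 Preliminaries and main results

### 2.1 Notations and assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. Put $D_*=D-1/D$ and $\Pi X=X-\mathrm{tr}(X)I/D$.

Let $U_{>j}$ be the product of the gates after gate $j$, and let $G_j=U_{>j}P_jU_{>j}^\dagger$. Then
$$U(\theta+se_j)=e^{-isG_j}U(\theta),\qquad \partial_jf=\mathrm{tr}(G_jX)\quad\text{for } X=i[H,|\psi\rangle\langle\psi|].\tag{2}$$
This $X$ has eigenvalues $\pm\nu$ and zero, where $\nu^2=\|H\psi\|^2-f^2$ is the energy variance. Since $G_j^2=I$, we have $\partial_j^2\psi=-\psi$ and $|\partial_j^2f|\le2$.

**Assumption 1 (Mixing length $\ell$).** Let $\pi(V)=V^{\otimes4}\otimes\bar V^{\otimes4}$. If $V$ is a product of $t\ge\ell$ consecutive gates with independent uniform angles, then
$$\|\mathbb E\,\pi(V)-\mathbb E_{\rm Haar}\,\pi\|\le D^{-4}2^{-t/\ell}.$$

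Appendix A proves this for the hardware-efficient ansatz with $\ell=O(n^7)$. The same bound holds for lower tensor powers, which are subrepresentations of $\pi$. For unit vectors $u,v$, a non-identity Pauli string $P$ and any Hermitian $X$, it follows that
$$\begin{aligned}
&\mathbb E|\langle u|V|v\rangle|^2\le 2/D,\qquad \mathbb E\,\mathrm{tr}(VPV^\dagger X)^4\le4D^{-2}\|X\|_1^4,\\
&\big|D_*\,\mathbb E\,\mathrm{tr}(VPV^\dagger X)^2-\|\Pi X\|_F^2\big|\le2^{-t/\ell}\|\Pi X\|_F^2 .
\end{aligned}\tag{3}$$
Indeed, the Haar second moment is $\|\Pi X\|_F^2/D_*$. The Haar fourth moment is $3/((D+1)(D+3))$ for a rank-one projector, and Minkowski's inequality handles general $X$.

**Assumption 2 (Noise).** A partial derivative with value $x$ is estimated by $g(x,\xi)$, where $\xi$ is a fresh random seed with a fixed law. For $x,x'\in[-1,1]$,
$$\mathbb E\,g(x,\xi)=x,\qquad \mathrm{Var}\,g(x,\xi)\le\sigma^2,\qquad \mathrm{Var}[g(x',\xi)-g(x,\xi)]\le2\sigma^2|x'-x| .$$

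Exact derivatives and additive noise satisfy this assumption. So does the estimator built from $\sigma^{-2}$ shots: realize each $\varsigma o$ as $\mathrm{sign}(x-\xi)$ with $\xi$ uniform on $[-1,1]$.

### 2.2 Main result: the complexity of RCD and its optimality

**Theorem 1 (Complexity of RCD from a random start).** There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold. For $\epsilon,\delta\in(0,1)$, put
$$\Gamma=C_0\max\{\log(d/\epsilon),1/\delta\},\qquad\bar\gamma=\max\{\gamma,\epsilon\}.$$
If
$$d\ge\Gamma^{100}\ell D,\qquad 0<a\le\frac1{\Gamma^{100}\ell}\min\Big\{1,\frac{\bar\gamma\epsilon}{\sigma^2D}\Big\},\qquad N=\Big\lceil\frac{\Gamma^3D}{a\bar\gamma}\Big\rceil,$$
then RCD (1) satisfies $f(\theta_N)\le E_0+\epsilon$ with probability at least $1-\delta$. With the largest permitted learning rate,
$$N=O\Big(\ell\,\Gamma^{103}\Big(\frac D{\bar\gamma}+\frac{\sigma^2D^2}{\bar\gamma^2\epsilon}\Big)\Big).$$

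We have not optimized the powers of $\Gamma$. For the lower bounds, let $H_\phi=\frac34I-\frac12|\phi\rangle\langle\phi|$ for a unit vector $\phi$. This Hamiltonian has gap $\frac12$.

**Theorem 2 (Lower bounds).** Consider any circuit of the above form and any adaptive randomized algorithm that makes at most $N$ evaluations and outputs $\hat\theta$.

(a) For Haar-random $\phi$, we have $\mathbb E|\langle\phi|\psi(\hat\theta)\rangle|^2\le(2N+1)/D$, even with exact evaluations.

(b) Let $\epsilon\le1/128$, and suppose the algorithm solves Problem 1 for each $H_\phi$ with probability at least $3/4$. Then $N\ge c(D+\sigma^2D^2/\epsilon)$ under Gaussian noise of variance $\sigma^2\ge0$. If the evaluations are single shots, then $N\ge cD^2/\epsilon$.

Theorems 1 and 2 give Table 1, because GD must make at least one iteration. With exact derivatives and a sufficiently deep circuit, RCD finishes training before GD has computed its first gradient.

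**Theorem 3 (Exact line search).** Suppose Assumption 1 holds and $d\ge C\ell D\log d$. With probability at least $1-e^{-cd/\ell}$ over $\theta_0$, the following holds for all $\phi$ simultaneously. RCD with exact line search on $H_\phi$ satisfies
$$\mathbb E\big[|\langle\phi|\psi(\theta_N)\rangle|^2\,\big|\,\theta_0\big]\ge1-e^{-cN/D}\qquad\text{for all }N\le\frac{cd}{\ell\log d}.$$

For $1\le N\le D$ the fidelity is at least a constant times $N/D$, which matches Theorem 2(a).

## 3 Proof of main results

This section proves Theorem 1 from four lemmas, whose proofs are in Appendices B–E. Appendix F proves Theorems 2 and 3.

Subtracting $E_0$ does not change the iteration, so in this section and Appendices B–E we take $E_0=0$. Fix a unit vector $\phi$ with $H\phi=0$. The constants $c,C$ do not depend on $C_0$, which is chosen last. Set
$$\eta=\Gamma^{-9},\quad m=\lceil\Gamma^{42}\ell D\rceil,\quad\kappa=\sqrt{m/D},\quad R=\frac{\eta}{\Gamma^2\kappa},\quad\omega=\frac{\eta R}{\Gamma^2},\quad z=\frac1{\Gamma^4\sqrt D},$$
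and
$$B=\lfloor d/m\rfloor,\qquad h=a/D_*,\qquad T_k=1+hk,\qquad T=T_{N+1}.$$
Since $T\le C\Gamma^3/\bar\gamma$ and $\omega^2\ge\Gamma^{-86}/(2\ell)$, the hypotheses give
$$B\ge\Gamma^{22},\qquad h\le a\le\omega^2,\qquad a^2\sigma^2\le\frac{\omega^2h}{T^2},\qquad\sum_{k\le N}\frac h{T_k}\le\Gamma.\tag{4}$$

### 3.1 The local PL condition

Divide the gates into consecutive segments $I_1,\dots,I_B$ with lengths $m_b\in[m,2m]$. Let $\theta^{(b)}$ be the angles in $I_b$. Let $V_b$ be the product of all segments after $I_b$, so $V_0=U$ and $V_B=I$. On Hermitian matrices, define
$$\mathcal A_bX=\sqrt{\frac{D_*}{m_b}}\,\big(\mathrm{tr}\,G_jX\big)_{j\in I_b},\qquad\mathcal M_bX=\mathcal A_b^*\mathcal A_bX=\frac{D_*}{m_b}\sum_{j\in I_b}\mathrm{tr}(G_jX)\,G_j .$$
The norms of these maps use the trace norm on the input, and the Euclidean or operator norm on the output. Call a point *regular* if $\|\mathcal M_b-\Pi\|\le\eta/2$ for every $b$.

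**Lemma 4.** A uniformly random point is regular with probability at least $1-1/d$.

For a regular point $\theta_\circ$, define
$$\mathcal N=\{\theta:\max_b\|\theta^{(b)}-\theta_\circ^{(b)}\|\le R\}.$$
Each segment moves little within $\mathcal N$, but their product can move far. Primes denote quantities evaluated at a second point $\theta'$. With $w=\theta'-\theta$, set
$$\Delta^{(b)}=\|V_b'-V_b\|+\frac{\|w^{(b)}\|}R,\qquad\Delta=\max_{0\le b\le B}\|V'_b-V_b\|+\frac{\|w\|}{R\sqrt B}.$$
Note that $\sum_b\frac{m_b}d(\Delta^{(b)})^2\le C\Delta^2$.

**Lemma 5.** For $\theta,\theta'\in\mathcal N$ and $j\in I_b$:

(a) $\|\mathcal M_b-\Pi\|\le\eta$ and $\|\mathcal A_b\|\le2$.

(b) $\|\mathcal M_b'-\mathcal M_b\|\le C\eta\Delta^{(b)}$ and $\|\mathcal A_b'-\mathcal A_b\|+\|G_j'-G_j\|\le C\Delta^{(b)}$.

(c) $\Delta\le C\sqrt{d/D}\,\|w\|$.

Part (a) and (2) give, on $\mathcal N$,
$$(2-4\eta)\nu^2\le\frac{D_*}d\|\nabla f\|^2\le(2+4\eta)\nu^2.\tag{5}$$
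Since $\nu^2\ge f(\gamma-f)$, the PL inequality $\|\nabla f\|^2\ge2\mu f$ holds on $\mathcal N\cap\{f\le\gamma/2\}$ with $\mu=d\gamma/(4D)$. The bound for RCD in [1] depends on $d$ through $d/\mu$, which explains why the depth cancels.

### 3.2 Stochastic stability

A subscript $k$ denotes evaluation at $\theta_k$, and $\mathbb E_k$ is expectation given the history before step $k$. Define
$$Z_k=\prod_{l<k}(1-hf_l),\qquad Q_k=T_kf_k+\sum_{l<k}hT_l\nu_l^2,\qquad\alpha_k=\|H\psi_k\|+\frac1{T_k}.$$
Let $\tau$ be the first $k$ at which one of the following holds:

1. $\max_b\|\theta_k^{(b)}-\theta_0^{(b)}\|>R/2$;
2. $Q_k>\Gamma^2$;
3. $Z_k\le z$;
4. $k=N+1$.

**Lemma 6.** Suppose $\theta_0$ is within $R/2$ of a regular point in each segment. For $k<\tau$ and every $b$,
$$\mathbb E_kf_{k+1}\le f_k-h\nu_k^2+a^2\sigma^2,\qquad\mathbb E_k[s_k^2\mid j_k\in I_b]\le C\omega^2h\alpha_k^2.\tag{6}$$
On every path,
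$$\sum_{k<\tau}hT_k\alpha_k^2\le C\Gamma^3.\tag{7}$$
The probability that condition 1 or 2 holds at time $\tau$ is at most $C/\Gamma$.

### 3.3 Convergence analysis

Condition 3 occurs when the run spends too long at high energy, for example near an excited state. We say that the run *stalls* if $Z_\tau\le z$.

**Lemma 7.** For uniformly random $\theta_0$, the run stalls with probability at most $C/\Gamma$.

The proof studies $\chi_k=Z_k\psi_k$, which approximately follows the imaginary-time iteration $\chi\mapsto(I-hH)\chi$. That iteration preserves $\langle\phi|\chi\rangle$, while stalling forces $|\langle\phi|\chi_\tau\rangle|\le z$.

A direct comparison is too weak. The initial overlap is about $D^{-1/2}$, and our bound on the accumulated error is only an inverse power of $\Gamma$. We therefore compare two runs that use the same coordinates and seeds. Their errors nearly cancel, so the *difference* of their overlaps is preserved. Two runs with sufficiently different initial overlaps are then unlikely both to stall. An almost volume-preserving flow on the initial points converts this into a bound for one run.

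**Proof of Theorem 1.** Lemmas 4, 6 and 7 give $\mathbb P(\tau\le N)\le C/\Gamma$. For $N/2\le k<\tau$,
$$f_k\le\Gamma^2/T_k\le2\bar\gamma/\Gamma.$$
This proves the theorem if $\bar\gamma=\epsilon$.

Otherwise $\bar\gamma=\gamma$, and $\nu_k^2\ge\gamma f_k/2$ for these $k$. By (6), for $k\ge N/2$,
$$\mathbb E[f_{k+1};\tau>k+1]\le(1-h\gamma/2)\,\mathbb E[f_k;\tau>k]+a^2\sigma^2 .$$
Iterating gives
$$\mathbb E[f_N;\tau>N]\le e^{-\Gamma^3/8}+2a\sigma^2D/\gamma\le\epsilon/\Gamma.$$
By Markov's inequality, $\mathbb P(f_N>\epsilon)\le C/\Gamma\le\delta$. ∎

## 4 Conclusion

For deep hardware-efficient circuits and inverse-polynomial gaps, Problem 1 has complexity $\tilde\Theta(2^n+\sigma^24^n/\epsilon)$, and plain RCD attains it from a random start. This cost is exponential in $n$, as Theorem 2 shows it must be when $H$ is accessed only through evaluations. The lower bound does not cover algorithms that use a classical description of $H$ or coherent access to it.

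Our logarithmic factors are far too large to guide a practical choice of learning rate. We have not shown that the dependence on a very small gap is optimal. The proof also does not cover shared parameters, biased noise, or noise laws that depend on $\theta$ other than through the derivative being estimated.

## Appendix A. Mixing of the hardware-efficient ansatz

We use the following result of Brandão, Harrow and Horodecki [20]. Average $\pi$ over a Haar-random two-qubit gate placed on a uniformly random pair of neighbors. On the orthogonal complement of the $U(D)$-invariant vectors, this average has norm at most $1-c/n$.

The entangling layer is an involution. Two layers therefore equal a product of $4n$ rotations, with generators $\mathsf Y_r$, $\mathsf Z_r$ and $\mathsf Z_{r-1}\mathsf Y_r\mathsf Z_{r+1}$, omitting factors beyond the ends of the line.

Up to phase, every two-qubit gate on neighbors is a product of $O(n)$ such rotations. Single-qubit gates need three, and $\mathsf Y_1\mathsf Z_2$ is itself a generator. Conjugation by $e^{-i\pi\mathsf Z_{r-1}\mathsf Y_r\mathsf Z_{r+1}/4}$ sends $\mathsf Z_{r-1}\mathsf X_r$ to $-\mathsf Z_r\mathsf Z_{r+1}$. Thus moving a two-qubit Pauli rotation one place along the line adds $O(1)$ factors. A general two-qubit gate needs three such rotations and single-qubit gates.

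Averaging $\pi$ over one angle is an orthogonal projection. Let $v_0$ be a unit vector orthogonal to the invariant vectors, and let $v_1,\dots,v_{4n}$ be its successive projections through two layers. Put
$$\zeta^2=1-\|v_{4n}\|^2=\sum_k\|v_k-v_{k-1}\|^2.$$
Then $\|v_k-v_0\|\le2\sqrt n\,\zeta$. Every rotation about the $k$th generator fixes $v_k$, so it moves $v_0$ by at most $4\sqrt n\,\zeta$. Hence every neighboring two-qubit gate moves $v_0$ by at most $Cn^{3/2}\zeta$.

The cited bound now gives $\zeta^2\ge cn^{-5}$. A window of $t$ gates contains at least $t/(4n)-3$ disjoint pairs of layers, and its remaining factors are contractions. Assumption 1 follows with $\ell=\lceil Cn^7\rceil$. ∎

## Appendix B. Proof of Lemma 4

**Lemma 8.** Let $G_1,\dots,G_M$ be Hermitian $D\times D$ matrices of norm at most one, adapted to a filtration $(\mathcal F_k)$. Suppose $M,D\le d$ and $1/d\le\zeta\le1/4$. Put
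$$S(X)=\sum_k\mathrm{tr}(G_kX)^2,\qquad\bar S(X)=\sum_k\mathbb E[\mathrm{tr}(G_kX)^2\mid\mathcal F_{k-1}].$$
With probability at least $1-d^{-2}$, every Hermitian $X$ with $\|X\|_1\le1$ satisfies
$$|S(X)-\bar S(X)|\le C\zeta\bar S(X)+C\zeta^{-3}\log^3d .$$

**Proof.** Given $\mathcal F_M$, draw $G_1',\dots,G'_M$ independently, with $G'_k$ distributed as $G_k$ given $\mathcal F_{k-1}$. Given the joint past, $G_k$ and $G_k'$ are independent and identically distributed. Put $x_k=\mathrm{tr}\,G_kX$, $x'_k=\mathrm{tr}\,G'_kX$ and $S'=\sum_k x_k'^2$. Then $\bar S=\mathbb E[S'\mid\mathcal F_M]$.

*Step 1: a small family of predictors.* Write $X=X_+-X_-$ for the positive and negative parts, and set
$$\rho=X_+\oplus X_-\oplus(1-\|X\|_1),\qquad\tilde G=G\oplus(-G)\oplus0.$$
Then $\rho$ is a density matrix and $\mathrm{tr}\,\tilde G\rho=\mathrm{tr}\,GX$.

Fix an accuracy $u>0$. Maintain $\hat\rho=e^K/\mathrm{tr}\,e^K$, starting from $K=0$. In round $k$, as long as some $G\in\{G_k,G_k'\}$ and some sign satisfy $\pm\mathrm{tr}\,\tilde G(\rho-\hat\rho)>u$, add $\pm u\tilde G$ to $K$.

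By the Golden–Thompson inequality and Hoeffding's lemma, each update changes the relative entropy of $\rho$ with respect to $\hat\rho$ by at most
$$\mp u\,\mathrm{tr}\,\tilde G(\rho-\hat\rho)+u^2/2\le-u^2/2 .$$
There are thus at most $2u^{-2}\log(2D+1)$ updates.

Fix a measurable order on matrices. Describe an update by its round, its sign, and whether it uses the smaller or larger member of the pair. A list of updates defines a *predictor*, whose outputs $\hat x_k,\hat x_k'$ are computed from $\hat\rho$ at the end of round $k$. These predictors have three properties:

- There are at most $\exp(Cu^{-2}\log^2d)$ of them.
- For each realization and each $X$, one of them is $u$-accurate on all $x_k$ and $x_k'$.
- For a fixed list, $(\hat x_k,\hat x_k')$ is exchangeable given the joint past.

*Step 2: counting large values.* Let $t_l=(1+\zeta)^{-l}$ and $u_l=(t_l-t_{l+1})/2$. Fix a predictor for accuracy $u_l$. Let $A_k$ and $A_k'$ indicate that $|\hat x_k|$ and $|\hat x'_k|$ exceed $t_l-u_l$.

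Since $e^\zeta+e^{-\zeta(1+2\zeta)}\le2$, exchangeability shows that
$$\exp\Big(\zeta\sum_{r\le k}\big(A_r-(1+2\zeta)A'_r\big)\Big)$$
is a supermartingale. Let $L=\lceil\log_{1+\zeta}\sqrt M\rceil\le C\zeta^{-1}\log d$. Take a union bound over the predictors and over $1\le l\le L$. With probability at least $1-d^{-3}$, for all $X$ and these $l$,
$$\#\{k:|x_k|>t_l\}\le(1+2\zeta)\,\#\{k:|x'_k|>t_{l+1}\}+C\zeta^{-1}u_l^{-2}\log^2d,$$
and the same holds with $x$ and $x'$ exchanged.

*Step 3: summing over scales.* Put $w_l=t_{l-1}^2-t_l^2$, so that $w_l\le Cu_l^2/\zeta$. For $|x|\le1$,
$$x^2\le\frac1M+\sum_{l=1}^Lw_l\mathbf 1_{|x|>t_l},\qquad\sum_{l=1}^Lw_l\mathbf 1_{|x|>t_{l+1}}\le(1+\zeta)^4x^2 .$$
On the event of Step 2, the variable
$$\Xi=\sup_X\max\{S-(1+\zeta)^6S',\ S'-(1+\zeta)^6S\}$$
is therefore at most $E=C\zeta^{-3}\log^3d$. Since $\Xi\le M$ always, Markov's inequality gives $\mathbb E[\Xi\mid\mathcal F_M]\le E+1$ with probability at least $1-d^{-2}$. Jensen's inequality replaces $S'$ by $\bar S$ and proves the lemma. ∎

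**Proof of Lemma 4.** For $j\in I_b$, put $\hat G_j=V_b^\dagger G_jV_b$. This matrix depends only on the angles after $j$ within $I_b$. Define $\hat{\mathcal A}_b$ and $\hat{\mathcal M}_b$ using $\hat G_j$. Unitary invariance gives $\|\mathcal M_b-\Pi\|=\|\hat{\mathcal M}_b-\Pi\|$.

Let $\zeta$ be a small constant multiple of $\eta$, and let $t=\ell\lceil\log_2(1/\zeta)\rceil\le\ell\Gamma$. Set aside the last $t$ indices of $I_b$. Split the others into residue classes modulo $t$, each listed in decreasing order.

Given the angles after $j+t$, (3) shows that $D_*\mathrm{tr}(\hat G_jX)^2$ has mean $\|\Pi X\|_F^2$, up to relative error $\zeta$. Apply Lemma 8 to all classes of all segments, at most $d$ in total. With probability at least $1-1/d$, for all $b$ and $\|X\|_1\le1$,
$$\big|\mathrm{tr}\big(X(\hat{\mathcal M}_b-\Pi)X\big)\big|\le C\zeta+\frac{CtD}m\zeta^{-3}\log^3d\le\frac\eta4 .$$
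The second term also covers the indices set aside, and it is $O(\Gamma^{-11})$. Polarization gives $\|\hat{\mathcal M}_b-\Pi\|\le\eta/2$. ∎

## Appendix C. Proof of Lemma 5

First work within one segment. Put $K(u)=\sum_{j\in I_b}u_j\hat G_j$ and $\kappa_b=\sqrt{m_b/D_*}\le2\kappa$. By duality, $\sup_{\|u\|=1}\|K(u)\|=\kappa_b\|\hat{\mathcal A}_b\|$. The derivative in a direction $v$ is
$$\partial_vK(u)=-i\sum_{j<k}u_jv_k[\hat G_k,\hat G_j].$$

We use the dyadic decomposition of Rademacher and Menshov. Each pair $j<k$ lies in the left and right halves $J^-,J^+$ of exactly one dyadic interval $J$. That interval contributes one commutator, of norm at most $2\kappa_b^2\|\hat{\mathcal A}_b\|^2\|u_{J^-}\|\|v_{J^+}\|$. Cauchy–Schwarz on each dyadic level gives
$$\|\partial_v\hat{\mathcal A}_b\|\le2\lceil\log_2m_b\rceil\kappa_b\|\hat{\mathcal A}_b\|^2\|v\| .$$
While $\|\hat{\mathcal A}_b\|\le2$, this is at most $\eta\|v\|/(8R)$.

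At the regular point, $\|\hat{\mathcal A}_b\|^2\le1+\eta/2$. By continuity along rays, $\|\hat{\mathcal A}_b\|<2$ throughout the ball of radius $R$. On that ball, $\hat{\mathcal A}_b$ is $\eta/(8R)$-Lipschitz and $\hat{\mathcal M}_b$ is $\eta/(2R)$-Lipschitz. This proves (a).

The derivative in direction $v$ of any final subproduct of the segment has norm $\|K(\tilde v)\|$, where $\tilde v$ is a restriction of $v$. These subproducts, and hence the $\hat G_j$, are therefore $C\kappa$-Lipschitz.

Now restore $V_b$. The map $\mathcal M_b-\Pi$ is obtained from $\hat{\mathcal M}_b-\Pi$ by conjugating its input and output with $V_b$. Replacing $V_b$ by $V_b'$ thus changes it by at most $4\eta\|V_b'-V_b\|$. The same replacement changes $\mathcal A_b$ and $G_j$ by at most $C\|V_b'-V_b\|$. Since $\kappa\le1/R$, this proves (b).

Finally,
$$\|V_b'-V_b\|\le C\kappa\sum_{r}\|w^{(r)}\|\le C\kappa\sqrt B\,\|w\|,\qquad \frac1{R\sqrt B}\le\kappa\sqrt B\le\sqrt{d/D}.$$
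This proves (c). ∎

## Appendix D. Stochastic stability of RCD

**Proof of Lemma 6.** Before time $\tau$ the run stays in $\mathcal N$. From $|\partial_j^2f|\le2$,
$$\mathbb E_kf_{k+1}\le f_k-(a-a^2)\|\nabla f_k\|^2/d+a^2\sigma^2.$$
Also,
$$\mathbb E_k[s_k^2\mid j_k\in I_b]\le ah\|\mathcal A_bX_k\|^2+a^2\sigma^2 .$$
Together with (4), (5) and $\|X_k\|_1\le2\alpha_k$, these give (6).

Since $Z_{\tau-1}>z$, we have $\sum_{k<\tau}hf_k\le\log(1/z)+1\le\Gamma$. Since $Q_k\le\Gamma^2$ for $k<\tau$ and $\nu_k^2\le f_k$,
$$\sum_{k<\tau}hT_k\nu_k^2\le\Gamma^2,\qquad\sum_{k<\tau}hT_kf_k^2\le\Gamma^3 .$$
Now $\|H\psi\|^2=\nu^2+f^2$ and (4) give (7).

By (6), $\mathbb E_kQ_{k+1}\le Q_k+hf_k+Ta^2\sigma^2$. Summing up to $\tau$ gives $\mathbb EQ_\tau\le\Gamma+2$. So condition 2 has probability at most $2/\Gamma$.

The conditional mean of a step in segment $b$ has norm
$$\frac ad\,\kappa_b\|\mathcal A_bX_k\|\le\frac{Ch\alpha_k}{B\kappa}.$$
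By Cauchy–Schwarz, (4) and (7), these norms sum to at most $C\Gamma^2/(B\kappa)\le R/4$. The martingale part of the whole vector $\theta_\tau-\theta_0$ has second moment at most $C\omega^2\Gamma^3$. Its norm exceeds $R/4$ with probability at most $C\eta^2$, which bounds the probability of condition 1. ∎

## Appendix E. Proof of Lemma 7

*Step 0: a summation inequality.* Let $\rho\le N+1$ be a stopping time. Suppose adapted increments $u_k$ satisfy $\|\mathbb E_ku_k\|\le h\lambda_k$ and $\mathbb E_k\|u_k\|^2\le h\lambda_k^2$ for $k<\rho$. Then
$$\mathbb E\max_{k\le\rho}\Big\|\sum_{l<k}u_l\Big\|^2\le C\Gamma\,\mathbb E\sum_{k<\rho}hT_k\lambda_k^2.\tag{8}$$
We use this for vectors, for matrices of size at most $d$ in operator norm, and for pairs of these.

The conditional means are handled by Cauchy–Schwarz and (4). For the martingale differences $M_l$, use
$$\mathbb E\Big\|\sum_l M_l\Big\|_p^2\le Cp\sum_l\mathbb E\|M_l\|_p^2\qquad(p\ge2),$$
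which follows from the uniform smoothness of the Schatten classes [21]. Take $p=\log d$ and apply Doob's inequality.

*Step 1: one run.* Start as in Lemma 6. Put $\chi_k=Z_k\psi_k$ and $Y=s_kG_{j_k}$, dropping the index $k$ where convenient. Since $iX\psi=-(H-f)\psi$, identity (2) gives
$$\chi_{k+1}=(I-hH)\chi_k+\Omega\chi_k,\qquad\Omega=(1-hf)(e^{-iY}-I-ihX)-ih^2fX .$$
Also $\mathbb E_k[Y\mid j_k\in I_b]=-h\mathcal M_bX$. Lemma 5(a), (6) and Taylor's formula yield
$$\|\mathbb E_k\Omega\|\le C\eta h\alpha,\qquad\mathbb E_k\|\Omega\|^2\le C\eta^2h\alpha^2.\tag{9}$$
Recall that $H\phi=0$ and that $Z_k$ is nonincreasing. For a stopping time $\rho\le\tau$ and an event $A$ determined at time $\rho$, (7)–(9) give
$$\mathbb E\big[|\langle\phi|\chi_\tau-\chi_\rho\rangle|^2;A\big]\le C\Gamma^4\eta^2\,\mathbb E[Z_\rho^2;A].\tag{10}$$

*Step 2: one step of two runs.* Start two runs within $R/2$ of the same regular point in each segment, and give them the same coordinates and seeds. Assume that $\Delta_0\le C\beta$ for some $\beta\ge\Gamma z$. For $k<\bar\tau=\min\{\tau,\tau'\}$, put
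$$q=\alpha+\alpha'\le4,\qquad F=\|X'-X\|_1+q(\Delta+z).$$
Lemma 5 gives
$$\|\nabla f'-\nabla f\|^2=\frac1{D_*}\sum_bm_b\|\mathcal A_b'X'-\mathcal A_bX\|^2\le\frac{Cd}DF^2.\tag{11}$$
Because $F\ge z/T$, we have $D^{-1/2}\le\Gamma^4TF$. Assumption 2 and (4) therefore give
$$\mathbb E_k(s'-s)^2\le\frac{Ca^2F^2}D+\frac{Ca^2\sigma^2F}{\sqrt D}\le C\Gamma^4\omega^2hF^2=C\eta^2R^2hF^2.\tag{12}$$
Writing $Y'-Y=(s'-s)G'_{j_k}+s(G'_{j_k}-G_{j_k})$ and using (6) and Lemma 5(b), we get
$$\mathbb E_k\|Y'-Y\|^2\le C\eta^2hF^2.\tag{13}$$
The formula for the conditional mean of $Y$ and Lemma 5 give
$$\big\|\mathbb E_k[Y'-Y\mid j_k\in I_b]+h(X'-X)\big\|\le C\eta h\big(\|X'-X\|_1+q\Delta^{(b)}\big).\tag{14}$$

By Duhamel's formula, both $e^{-iY'}-e^{-iY}$ and $e^{iY}e^{-iY'}-I$ have norm at most $\|Y'-Y\|$. Both differ from $-i(Y'-Y)$ by at most $2(\|Y\|+\|Y'\|)\|Y'-Y\|$. By (6) and (13), this remainder has conditional mean at most $C\eta hF$. Using also $|f'-f|\le2\Delta$ and $h\le\eta^2$, we obtain
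$$\|\mathbb E_k(\Omega'-\Omega)\|\le C\eta hF,\qquad\mathbb E_k\|\Omega'-\Omega\|^2\le C\eta^2hF^2.\tag{15}$$

Next consider the pair
$$\mathbf v=\Big(\bigoplus_{b=0}^B(V_b^\dagger V_b'-I),\ \frac w{R\sqrt B}\Big).$$
The sum of the norms of its two parts is $\Delta$. Block $b$ changes by $V_b^\dagger(e^{iY}e^{-iY'}-I)V_b'$ if $j_k$ lies in a segment after the $b$th, and is unchanged otherwise. By (11), the mean increment of the second part has norm at most $ChF/(\kappa RB)\le\eta hF$. With (12)–(14), this gives
$$\begin{aligned}
\|\mathbb E_k(\mathbf v_{k+1}-\mathbf v_k)\|&\le Ch\big(\|X'-X\|_1+\eta F\big),\\
\mathbb E_k\|\mathbf v_{k+1}-\mathbf v_k\|^2&\le C\eta^2hF^2.
\end{aligned}\tag{16}$$

*Step 3: all steps of two runs.* Put
$$y=\chi'-\chi,\qquad\underline Z=\min\{Z,Z'\},\qquad\Phi=\|Hy\|+q\big(\|y\|+\underline Z\Delta+z\big).$$
We have $Z'(\psi'-\psi)=y+(Z-Z')\psi$ and $|Z-Z'|\le\|y\|$. Moreover,
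$$\|X'-X\|_1\le2\|H(\psi'-\psi)\|+2q\|\psi'-\psi\|.$$
Consequently
$$\underline Z\|X'-X\|_1\le2\|Hy\|+6q\|y\|,\qquad\underline ZF\le C\Phi.\tag{17}$$

The difference evolves by $y_{k+1}=(I-hH)y_k+r_k$, where
$$r_k=(\Omega'-\Omega)\chi+\Omega'y=(\Omega'-\Omega)\chi'+\Omega y .$$
Use whichever expression contains the shorter of $\chi$ and $\chi'$. Then (9), (15) and (17) give
$$\|\mathbb E_kr_k\|\le C\eta h\Phi_k,\qquad\mathbb E_k\|r_k\|^2\le C\eta^2h\Phi_k^2.\tag{18}$$

Define the finite quantities
$$\begin{aligned}
\mathcal I&=\mathbb E\sum_{k<\bar\tau}hT_k\Phi_k^2,&\mathcal P&=\mathbb E\sum_{k<\bar\tau}hT_k\|Hy_k\|^2,\\
\mathcal Y&=\mathbb E\max_{k\le\bar\tau}\|y_k\|^2,&\mathcal V&=\mathbb E\max_{k\le\bar\tau}(\underline Z_k\Delta_k)^2 .
\end{aligned}$$
We bound each in terms of $\Sigma=\beta^2+\eta\mathcal I$.

Let $\mathcal E_k=\langle y_k|(I+T_kH)|y_k\rangle$. For $x\in[0,1]$,
$$(1+T_{k+1}x)(1-hx)^2\le1+T_kx-hT_kx^2 .$$
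Since $q\ge1/T_k$, we also have $\|y_k\|+T_{k+1}\|Hy_k\|\le CT_k\Phi_k$. Expanding $\mathcal E_{k+1}$ and using (18) gives
$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-hT_k\|Hy_k\|^2+C\eta hT_k\Phi_k^2 .$$
As $\|y_0\|\le\Delta_0$, summation yields $\mathcal P\le C\Sigma$. Applying (8) to the increments of $y$ then gives
$$\mathcal Y\le C\beta^2+C\Gamma(\mathcal P+\eta^2\mathcal I)\le C\Gamma\Sigma .$$

Because $\underline Z_k$ is nonincreasing, summation by parts gives
$$\underline Z_k\Delta_k\le\Delta_0+2\max_{p\le k}\Big\|\sum_{l<p}\underline Z_l(\mathbf v_{l+1}-\mathbf v_l)\Big\| .$$
Hence (7), (8), (16) and (17) imply
$$\mathcal V\le C\beta^2+C\Gamma(\mathcal P+\Gamma^3\mathcal Y+\eta^2\mathcal I)\le C\Gamma^5\Sigma .$$
Finally, (7) gives
$$\mathcal I\le C\mathcal P+C\Gamma^3(\mathcal Y+\mathcal V+z^2)\le C\Gamma^8\Sigma.$$
Since $\eta=\Gamma^{-9}$, we have $\eta\mathcal I\le\Sigma/2$, and therefore $\Sigma\le2\beta^2$. Applying (8) to $\langle\phi|r_k\rangle$, we conclude that
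$$\mathcal Y\le C\Gamma\beta^2,\qquad\mathbb E|\langle\phi|y_{\bar\tau}-y_0\rangle|^2\le C\Gamma\eta^2\mathcal I\le C\Gamma^{-8}\beta^2.\tag{19}$$

*Step 4: two runs rarely both stall.* We claim that
$$\mathbb P(\text{both runs stall})\le C\Gamma^{-8}\tag{20}$$
if $|\langle\phi|\psi_0\rangle|\ge\frac12$ or $|\langle\phi|y_0\rangle|\ge\beta/4$. In the first case, use (10) with $\rho=0$ and Chebyshev's inequality.

In the second case, suppose both runs stall. Then $A=\{\underline Z_{\bar\tau}\le z\}$ occurs, and
$$|\langle\phi|\chi'_{\tau'}-\chi_\tau\rangle|\le2z\le2\beta/\Gamma.$$
So one of
$$\langle\phi|y_{\bar\tau}-y_0\rangle,\qquad\langle\phi|\chi_\tau-\chi_{\bar\tau}\rangle,\qquad\langle\phi|\chi'_{\tau'}-\chi'_{\bar\tau}\rangle$$
has modulus at least $\beta/20$. The first is controlled by (19). On $A$, both $Z_{\bar\tau}$ and $Z'_{\bar\tau}$ are at most $z+\|y_{\bar\tau}\|$. By (10) and (19), the other two have second moments on $A$ at most $C\Gamma^5\eta^2\beta^2$. Chebyshev's inequality proves (20).

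*Step 5: averaging over the initial point.* Let $p(\theta)$ be the probability of stalling from $\theta$. Let $\Theta_t$ be the flow of the periodic vector field
$$u=\frac{D_*}d\nabla\,\mathrm{Re}\langle\phi|\psi\rangle .$$
Its divergence is $-D_*\mathrm{Re}\langle\phi|\psi\rangle$. We have $\partial_j\mathrm{Re}\langle\phi|\psi\rangle=\mathrm{tr}\,G_jJ$, where
$$J=\tfrac i2\big(|\phi\rangle\langle\psi|-|\psi\rangle\langle\phi|\big),\qquad\|J\|_1\le1,\qquad\|\Pi J\|_F^2\ge\tfrac12\big(1-|\langle\phi|\psi\rangle|^2\big).$$

Let $\mathcal G$ be the set of regular points of the torus with $|\langle\phi|\psi\rangle|^2\le\Gamma/D$. By Lemma 4 and (3), it has measure at least $1-3/\Gamma$.

Fix $\theta\in\mathcal G$. In its neighborhood $\mathcal N$, Lemma 5 gives
$$\|u^{(b)}\|\le\frac C{B\kappa}\le\frac R2,\qquad\|u\|\le C\sqrt{D/d}.$$
So for $0\le t<t'\le1$, the points $\Theta_t\theta$ and $\Theta_{t'}\theta$ lie within $R/2$ of $\theta$ in each segment, and their distance satisfies $\Delta\le C(t'-t)$. Along the flow,
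$$\frac{d}{dt}\mathrm{Re}\langle\phi|\psi\rangle=\sum_b\frac{m_b}d\mathrm{tr}(J\mathcal M_bJ)\ge\tfrac12\big(1-|\langle\phi|\psi\rangle|^2\big)-\eta .$$

Take $t_r=r\Gamma z$ for $1\le r\le K=\lceil\Gamma\rceil$. Consider two of these times, and let $\beta$ be their difference. Either the overlap at the earlier time has modulus at least $\frac12$, or the last derivative is at least $\frac14$ between them. Thus (20) applies to every pair. The number of stalled runs is at most one plus the number of stalled pairs, so
$$\sum_{r=1}^Kp(\Theta_{t_r}\theta)\le1+CK^2\Gamma^{-8}\le2 .$$

For $t\le t_K\le2\Gamma^{-2}D^{-1/2}$, the overlap along the flow is at most $C\sqrt{\Gamma/D}$. By Liouville's formula, the Jacobian determinant of $\Theta_t$ on $\mathcal G$ lies in $[e^{-1/\Gamma},e^{1/\Gamma}]$. Hence $\Theta_{t_r}\mathcal G$ has measure at least $1-4/\Gamma$, and
$$\int p\le\frac4\Gamma+2\int_{\mathcal G}p\circ\Theta_{t_r}.$$
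Averaging over $r$ gives $\int p\le8/\Gamma$. ∎

## Appendix F. The proofs of Theorem 2 and Theorem 3

**Proof of Theorem 2.** (a) Strengthen each evaluation so that it reveals $\langle\phi|\psi\rangle$ and $\langle\phi|\partial_j\psi\rangle$ exactly. Reveal also the overlap with the output state. This exposes at most $2N+1$ adaptively chosen orthonormal coordinates of $\phi$.

Given the exposed coordinates, the rest of $\phi$ is uniform on a sphere in their orthogonal complement. By induction, the exposed coordinates have the same law as fixed ones. Their squared moduli thus have total mean at most $(2N+1)/D$, and the output state lies in the span of the exposed directions.

(b) Success means fidelity at least $1-2\epsilon$, so (a) gives $N\ge D/5$.

For the noise term, take $v$ uniform in $\{\pm1\}^{D-1}$ and
$$\phi_v=\sqrt{1-64\epsilon}\,|0\rangle+\sqrt{\frac{64\epsilon}{D-1}}\sum_{k=1}^{D-1}v_k|k\rangle .$$
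Let $\phi_{\hat v}$ be a member of this family closest to the output in trace distance. Let $\varrho$ be the fraction of entries in which $\hat v$ and $v$ differ. On success, the triangle inequality gives
$$128\epsilon\varrho\le1-\langle\phi_v|\phi_{\hat v}\rangle^2\le8\epsilon.$$
Hence $\mathbb E\varrho\le\frac1{16}+\frac14$.

Flipping $v_k$ changes the mean of an evaluation by at most
$$C\sqrt{\epsilon/D}\,\big(|\langle k|\psi\rangle|+|\langle k|\partial_j\psi\rangle|\big).$$
The average over $k$ of its square is at most $C\epsilon/D^2$. By the chain rule, the relative entropy between the transcripts before and after the flip, averaged over $v$ and $k$, is at most $CN\epsilon/(\sigma^2D^2)$. For shots the same bound holds with $\sigma=1$, because all outcome probabilities lie in $[\frac14,\frac34]$.

Assouad's lemma and Pinsker's inequality give
$$\mathbb E\varrho\ge\frac12-C\sqrt{\frac{N\epsilon}{\sigma^2D^2}},$$
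which proves the claim. ∎

**Proof of Theorem 3.** Let $\mathcal X$ be the set of matrices $|u\rangle\langle u|-|v\rangle\langle v|$ with $u,v$ orthonormal. We first show that, with the stated probability,
$$\sum_j\mathrm{tr}(G_j(\theta)X)^2\ge\frac{cd}D\tag{21}$$
for all $X\in\mathcal X$ and all $\theta$ that differ from $\theta_0$ in at most $k_*=\lfloor c'd/(\ell\log d)\rfloor$ coordinates.

Fix $X$ and a shift $w$. The point $\theta_0+w$ is uniform on the torus. For $j\le d-\ell$, condition on its angles after $j+\ell$. By (3), $\mathrm{tr}(G_jX)^2$ has conditional mean at least $1/D$ and second moment at most $64/D^2$. By the Paley–Zygmund inequality, it is at least $1/(2D)$ with conditional probability at least $1/256$. Azuma's inequality in each residue class modulo $\ell$ proves (21) for this $w$ and $X$, except with probability $\ell e^{-cd/\ell}$.

Now round the nonzero entries of $w$ to a grid of mesh $d^{-3}$ in $[0,2\pi)$, and round $X$ to a $d^{-2}$-net of $\mathcal X$ in trace norm. This changes the left side of (21) by at most $C/d$. There are at most $\exp(C(k_*+D)\log d)$ rounded pairs. A union bound proves the claim when $c'$ is small enough.

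The first $k_*$ iterates satisfy (21), whatever the sizes of the steps. At such an iterate, choose the phase of $\phi$ so that
$$\phi=\sqrt{1-\varepsilon}\,\psi+\sqrt\varepsilon\,\psi^\perp,$$
where $\varepsilon$ is the infidelity and $\psi^\perp$ is a unit vector orthogonal to $\psi$. Put $X=i(|\psi^\perp\rangle\langle\psi|-|\psi\rangle\langle\psi^\perp|)\in\mathcal X$. Then
$$\mathrm{Re}\langle\phi|\psi(\theta+se_j)\rangle=\sqrt{1-\varepsilon}\,\cos s+\tfrac12\sqrt\varepsilon\,\mathrm{tr}(G_jX)\sin s .$$
Exact line search therefore leaves infidelity at most $\varepsilon\big(1-\frac14\mathrm{tr}(G_jX)^2\big)$. By (21), its average over $j$ is at most $(1-c/D)\varepsilon$. Iterating proves the theorem. ∎
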